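# Tight Bounds for Finite Read-Modify-Write Objects Against the Adaptive Adversary

Claude

*Autonomous unpublished manuscript*

## Abstract

The randomized abortable lock of Pareek and Woelfel is built on a three-valued *CAS counter*, which has constant expected cost against a weak adversary. We determine what this object costs against the *adaptive* adversary. We do the same for every deterministic type with a fixed finite number of states whose operations return the previous state. The model is asynchronous shared memory with $N$ processes and atomic read, write and compare-and-swap (CAS), with no bound on the number or size of base objects.

Exactly three complexities occur: $O(1)$, $\Theta(\log\log N)$ and $\Theta(\log N/\log\log N)$. The cycles in the transition graph of a type decide which one applies. The CAS counter is in the second class, and a toggle bit is in the third. The upper bounds count the expected steps per operation of randomized wait-free algorithms. The lower bounds count expected remote memory references (RMRs) in the cache-coherent model, and hold for blocking algorithms too. Substituting our counter into the lock of Pareek and Woelfel gives an abortable lock with $o(\log N)$ expected RMRs per passage against the adaptive adversary.

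## 1 Introduction

A *read-modify-write* object atomically applies a function to its state and returns the previous state. Any such object can be implemented by a loop that reads the state and then tries to replace it with a CAS. A process may lose this race forever, so a wait-free implementation needs a way for the winners to find and help the losers. In general this costs $\Theta(\log N)$ steps. The upper bound comes from the combining tree of Afek, Dauber and Touitou [1], with words of unbounded size. Jayanti [11] proved a matching lower bound for randomized implementations of objects such as fetch&increment. The number of states of those objects grows with $N$.

Synchronization algorithms often need much smaller objects. Pareek and Woelfel [13] assign roles to the processes in their abortable lock by means of a *CAS counter*. This object has values $0,1,2$ and supports read, CAS, and an increment that saturates at $2$. Their increment guesses the current value and applies a CAS. The same method implements every finite-state object in $O(1)$ expected steps, provided the adversary cannot act between the guess and the CAS. This is why their lock needs a *weak* adversary.

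From the mutual exclusion lower bound of Attiya, Hendler and Woelfel [5], they deduce that a deterministic replacement for their counter needs $\Omega(\log\log N)$ RMRs. Each of their counters serves only $\Theta(\log N/\log\log N)$ processes at a time, so this bound is logarithmic in the number of users. It does not apply to randomized algorithms.

We ask what the CAS counter and other finite-state objects cost against the *adaptive* adversary, which sees every coin flip at once. The closest results we know of concern locks. The lock of Hendler and Woelfel [10] gives every object a blocking implementation with $O(\log N/\log\log N)$ expected RMRs. Giakkoupis and Woelfel [7] showed that this is optimal for locks, but that leaves open whether small objects are cheaper. Comparison primitives themselves can be implemented from registers with $O(1)$ RMRs [9], although not in an abortable way by deterministic algorithms [6].

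Pareek and Woelfel also asked for a sub-logarithmic abortable lock against the adaptive adversary. The later sub-logarithmic abortable locks that we know of assume an oblivious adversary [8], or use fetch&add [3] or swap [12].

**Finite Read-Modify-Write Types.** A *finite type* consists of a finite set $Q$ of states, an initial state, and a set $F$ of maps $Q\to Q$, called *operations*. A *call* of $f$ in state $s$ changes the state to $f(s)$ and returns $s$. We assume that all states are reachable. The type is fixed, and constants may depend on it.

- Operation $f$ is *starvable* if there are states $s_0,\dots,s_r=s_0$, with $r\ge1$, and operations $g_0=f,g_1,\dots,g_{r-1}$ such that $s_{i+1}=g_i(s_i)$ and no $s_i$ is a fixed point of $f$.
- Operation $f$ is *periodic* if $f^r(s)=s\ne f(s)$ for some state $s$ and some $r\ge 2$.

Every periodic operation is starvable.

### 1.1 Model

There are $N$ asynchronous processes. A *step* is an atomic read, write or CAS on a base object. Neither the number of base objects nor the size of their values is bounded. Processes may draw random values from finite sets. The adaptive adversary chooses the calls and the schedule, knowing all past coin flips. Implementations must be linearizable in every execution.

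A step *modifies* an object if it is a write, or a CAS that changes the value. In the cache-coherent model, a read is free if the reader has accessed the object before and no other process has modified it since the reader's last access. Every other step is an RMR.

An implementation has *expected step (RMR) complexity* at most $T$ if, for every adversary, process $p$ and index $j$, the $j$-th call of $p$ takes at most $T$ steps (RMRs) in expectation. Our upper bounds also hold conditioned on the execution preceding the call. In proving them we sometimes draw a coin before it is used and show it to the adversary, which can only help the adversary.

An implementation is *terminating* if the following holds from every reachable configuration. If finitely many further calls are made, and all processes with pending calls keep taking steps, then all calls return with probability 1. This allows busy-waiting.

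### 1.2 Results

**Theorem 1.** *In the model of Section 1.1, the optimal expected step complexity and the optimal expected RMR complexity of a finite type against the adaptive adversary are both*

- *(a) $O(1)$, if no operation is starvable;*
- *(b) $\Theta(\log\log N)$, if some operation is starvable but none is periodic;*
- *(c) $\Theta(\log N/\log\log N)$, if some operation is periodic.*

*The algorithms for (a) and (b) are wait-free, and the algorithm for (c) is wait-free with probability 1. The lower bounds hold for all terminating implementations.*

Class (a) contains any combination of idempotent operations on a constant number of bits, such as swap, fetch&or and fetch&max. Class (b) contains the CAS counter, because the walk $0\to1\to0$ avoids the only fixed point of the increment. The bounds for the counter also hold if its CAS returns only a Boolean, as in [13]. Class (c) contains the toggle bit and fetch&add modulo any constant $k\ge2$.

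**Corollary 2.** *With atomic registers and CAS objects of unbounded number and size, there is a starvation-free abortable lock for the cache-coherent model that has bounded abort and incurs $O(\log N\cdot\log\log\log N/\log\log N)$ expected RMRs per passage against the adaptive adversary.*

The corollary relies on the analysis of the lock in [13]. The proof of Theorem 1 is self-contained. Section 2 gives the building blocks and part (a). Sections 3 and 4 give the algorithms for (c) and (b), and Section 5 gives the adversary. Proofs are in the appendix.

## 2 Building Blocks

Assume $|Q|\ge2$ and let $K=|Q|!$. Then $f^K$ is idempotent for every operation $f$. If $f$ is not periodic, then $f^K(s)$ is a fixed point of $f$ for every $s$.

**The Log.** An *item* has a unique name, an operation $f$ and a *weight* $w$. It stands for $w$ consecutive calls of $f$. A CAS object $X$ holds the *log*, a list of items that is initially empty. Let $q_j$ be the state reached after the first $j$ items.

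Items reach the log through a constant number of base objects of two kinds.

- A *source* holds a list of items that only grows.
- A *slot* $A_f$ holds $\bot$ or one *announced* item with operation $f$. An announced item carries a *start index* $t$, which is the length of the log at some earlier read.

An announced item is *settled* if it is in the log, or if $f^w(q_j)=q_j$ for some $j\ge t$. A settled item stays settled.

Method `Refresh` reads $X$, and then all sources and slots. It appends to its copy of the log all source items that are missing from it. It then appends each announced item in turn, unless that item is settled in the copy. Finally it tries to install the copy with one CAS. Refreshing twice is the technique of [1].

**Lemma 3.** *Suppose an item is in a source (a slot) when a process begins two consecutive calls of `Refresh`. When they finish, the item is in the log (is settled).*

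**Announcing an Item.** The following method settles an announced item $x$. Several processes may call it for the same item.

```
Submit(x):
  repeat
    y ← A_f;  H ← X
    if x is settled in H then return
    if y = ⊥ or y is settled in H then A_f.CAS(y, x)
    Refresh(); Refresh()
```

**Lemma 4.** *`Submit` takes $O(1)$ steps if (i) all items announced in $A_f$ have weight $K$, or (ii) all items have weight 1 and $f$ is not starvable.*

**Linearization.** The calls of the $j$-th item take effect in state $q_{j-1}$, at the CAS that appends the item.

An item that is settled without being in the log is never appended. Its calls take effect in the first $q_j$, $j\ge t$, that $f^w$ fixes. They are placed at the read that determined $t$ if $j=t$, and directly after the $j$-th item otherwise. Together they leave the state unchanged. This extends the usual way of linearizing an overwritten write, as in [2].

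The $i$-th call of an item that takes effect in state $s$ returns $f^{i-1}(s)$. We obtain a linearization provided two conditions hold. All calls of an item are invoked before it enters a source or its start index is read, and none returns before it is appended or settled.

For Theorem 1(a), a call reads $X$ to obtain a start index and submits an item of weight 1. Lemma 4(ii) applies.

## 3 The Tree Based Implementation

Since $f^K$ is idempotent, any $K$ pending calls of $f$ that have agreed to act together can finish in $O(1)$ steps. A call therefore climbs a tree until it reaches the root or joins such a group. Letting calls cancel each other goes back to diffracting trees [14].

Our tree has large degree, so a process cannot afford to inspect all children at every node. As in [10], it probes one random child before leaving a node. The adversary may stall a process whose probe it dislikes. But then the next arrival finds the node occupied, and this triggers an inspection of all children, much like the collect in [13].

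**Tokens and Nodes.** Each operation $f$ has its own complete $\Delta$-ary tree of height $h=\lceil\log_\Delta N\rceil$, where
$$\Delta=\max\{2,\lfloor(\log N)^{1/(K+2)}\rfloor\}.$$
A *token* is an item of weight $w\le K$. It has $w$ *seats*, one for each of its calls.

Every process owns a leaf, which holds a list *out* of tokens. Every inner node is a CAS object holding a list *out* of tokens, a set *room* of at most two tokens, and a list of *merges*. All of these are initially empty. The list *out* of the root is a source.

A merge records at least two tokens, of total weight $W$, and one new token that replaces them. The new token has the weight $\rho\in\{1,\dots,K\}$ with $\rho\equiv W \pmod K$. A token is *waiting* at node $u$ if it is in the list *out* of a child of $u$ and does not occur in the value of $u$.

**The Protocol.** A call appends a new token of weight 1 to its leaf, takes the seat of that token, and goes to the parent of the leaf. When it is at node $u$ with a seat in token $x$, it repeatedly reads $u$ and applies the first rule that fits. Every CAS on $u$ expects the value just read.

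1. *$x$ is in out.* Go to the parent of $u$. If $u$ is the root, call `Refresh` twice, read $X$, and return the response that belongs to the seat.
2. *A merge has replaced $x$.* Take part in the lottery of that merge.
3. *The room holds two tokens.* Read all children. With one CAS, try to merge the two tokens and all waiting tokens, leaving only the new token in the room.
4. *$x$ is not in the room.* Try to add $x$ to the room.
5. *The room is $\{x\}$.* Read a uniformly random child. If it holds a waiting token, try to add one such token to the room. Otherwise try to move $x$ from the room to *out*.

**The Lottery.** Number the $W$ seats of the merged tokens $0,\dots,W-1$, token by token. Each merge has its own CAS object, initially $\bot$. A participant reads the length $t$ of the log and draws $\alpha$ uniformly from $\{0,\dots,W-1\}$. It tries to change that object from $\bot$ to $(\alpha,t)$, and then reads the winning pair.

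Under the winning pair, seat $i$ gets position $(i+\alpha)\bmod W$. The first $\rho$ positions are the seats of the new token, and their holders continue at $u$. The remaining positions are cut into *groups* of $K$. Each group is an announced item of weight $K$ with start index $t$. Its members submit it and return their responses.

**Lemma 5.** *For every finite type, this implementation is linearizable and has expected step complexity $O(\log N/\log\log N)$ against the adaptive adversary.*

## 4 The Array Based Implementation

Now suppose that no operation is periodic. Then $K$ consecutive calls of $f$ lead to a fixed point of $f$, where *all* pending calls of $f$ can be linearized. So the adversary cannot afford to let $K$ calls meet even once.

A call moves through arrays whose sizes shrink polynomially. If many calls are present in one array, random probes soon bring $K$ of them together. If few are present, they rarely collide when they move to the next array. Each operation $f$ has its own copy of the objects below.

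**The Gate.** A CAS object $G$ holds a pair $(\mathit{out},\mathit{room})$, both initially empty. Here *room* is a set of fewer than $K$ requests, and *out* is a list of sets of requests, called *batches*. A batch is an item whose weight is its size, and *out* is a source. A batch is *full* if its size is at least $K$. A *session* is a maximal period in which *out* does not change.

A call by process $p$ first reads $G$. It creates a *request* $x$, consisting of $p$, a sequence number, and the number $e$ of full batches it saw. The request is *open* while it is in no batch and the number of full batches is still $e$. Afterwards it is *closed*. An open request outside the room is *free*. A process evaluates these predicates on the value of $G$ that it read last.

**The Levels.** Let $\eta=1/(16K^2)$ and $c=1/\eta+1$. A *bucket* is a CAS object holding a set of at most $K$ requests, initially empty. Level $0$ has $M_0=N$ buckets. Level $\ell+1$ has $c$ *rows* of $\lceil M_\ell^{1-\eta}\rceil$ buckets each, and $M_{\ell+1}$ is their total number. The last level $L$ is the first with $M_L\le M^*$, where $M^*$ is a sufficiently large constant. Thus $L=O(\log\log N)$.

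We also use a CAS object $\mathit{Round}[\ell]$, initially $0$, for each level, and initially empty registers $\mathit{Alarm}[e]$ for $e\ge0$. Register $\mathit{Path}[p]$ lists at most one bucket per level.

**The Protocol.** The call runs `Climb` until it sees that $x$ is closed.

```
Push():
 1  (out, room) ← G
 2  if x is closed then leave Climb
 3  S ← room ∪ {x}
 4  if x ∈ room then add to S all open requests found in
      (a) Alarm[e],
      (b) the buckets in Path[q], for each q with a request in room,
      (c) bucket number |out| mod M_ℓ of each level ℓ,
      (d) one uniformly random bucket of each level ℓ
 5  if |S| ≥ K or S = room then G.CAS((out,room), (out·S, ∅))
                           else G.CAS((out,room), (out, S))

Climb():
 6  write {x} to bucket p of level 0;  Path[p] ← (that bucket)
 7  for ℓ = 0, ..., L−1 do
 8    repeat
 9      Push();  r ← Round[ℓ]
10      for j = 1, ..., c do
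11        choose b uniformly from row j of level ℓ+1,
            and make it the entry of Path[p] for level ℓ+1
12        do 2K+5 times
13          B ← b;  read G;  if x is closed then leave Climb
14          if Round[ℓ] ≠ r then go to line 9
15          B' ← the open requests in B
16          if |B'| < K then
17            if b.CAS(B, B' ∪ {x}) then continue with the next ℓ
18          else
19            if all requests in B' are free then Alarm[e] ← B'
20            call Push() 2K times
21      Round[ℓ].CAS(r, r+1)
22  repeat Push()
```

The call then refreshes twice and reads $X$. If $x$ is in a batch, it returns the response given by its rank in that batch, ordered by process ID. Otherwise it returns the state that follows the $(e+1)$-th full batch.

The rounds are needed because the adversary may wait for a run of unlucky coin flips before it starts a call. A new round sends all climbers at that level back to row 1.

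**Lemma 6.** *If no operation is periodic, this implementation is linearizable. A call takes $O(N)$ steps in the worst case, and $O(\log\log N)$ steps in expectation against the adaptive adversary.*

## 5 The Lower Bounds

Both lower bounds use the same adversary with different parameters. It keeps some processes invisible and runs others to completion, following Anderson and Kim [4]. As in [7], it makes random choices, since it cannot foresee the coins of the algorithm.

**Workers and Testers.** The parameters are a depth $D\ge2$ and integers $1\le J_i<B_i$ for $1\le i\le D$. There are $n=B_1\cdots B_D\le N/3$ *workers*. Each has a *task*, which is a fixed sequence of calls that begins with $f$. Up to $n$ further processes, the *testers*, have the task of calling $f$ once. One more process first brings the object to a chosen state $s_0$.

For each worker $p$ and level $i$, the adversary independently draws a uniform *label* $\lambda_{p,i}\in\{1,\dots,B_i\}$, and a bit $\sigma_{p,i}$ that is $1$ with probability $1/D$.

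**Hidden and Exposed Processes.** Every worker is *hidden* until it is *exposed*. A hidden worker may *claim* base objects, and may be *waiting* to take a step. Both end when it is exposed. A step is *local* if it is a read of an object that the reader has accessed before, and that no process exposed so far has modified since the reader's last access. Every non-local step of a hidden worker is an RMR.

Three rules apply throughout.

- **(R1)** If a process is scheduled to access an object claimed by another worker, a *collision* occurs. Both are exposed before the access.
- **(R2)** Whenever an exposed process has an unfinished task, the schedule is suspended. The exposed processes run round-robin until all of them have finished.
- **(R3)** Suppose an exposed process accesses object $x$. If the access is a write, all workers waiting to write $x$ do so immediately before it. Immediately after any access, all workers waiting for a read or CAS that would leave $x$ unchanged take that step. These steps are *covered*, and they end the wait.

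**The Schedule.** The adversary executes $\mathrm{Run}(1,\text{all workers})$. For $i\le D$, procedure $\mathrm{Run}(i,S)$ has four phases. Each instruction applies to the members of $S$ that are still hidden, one at a time in ID order.

1. Each member runs until its first call has returned or its next step is non-local. In the latter case it starts waiting.
2. Each member $p$ with $\sigma_{p,i}=1$ is exposed.
3. For $j=1,\dots,J_i$, let $S_j=\{p\in S:\lambda_{p,i}=j\}$. Each waiting member of $S_j$ takes its step, claims the object, and stops waiting. Then $\mathrm{Run}(i+1,S_j)$ is executed. We call iteration $j$ an *interval* of level $i$.
4. Each member is exposed.

An execution of $\mathrm{Run}(D+1,S)$ is a *leaf*. It exposes a new tester, and afterwards the members of $S$. A hidden worker never begins its second call.

**Lemma 7.** *If some operation is periodic, every terminating implementation has expected RMR complexity $\Omega(\log N/\log\log N)$ against the adaptive adversary.*

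**Lemma 8.** *If some operation is starvable, every terminating implementation has expected RMR complexity $\Omega(\log\log N)$ against the adaptive adversary.*

For Lemma 7 it suffices that collisions are rare, and polylogarithmic $B_i$ achieve this. For Lemma 8 we avoid collisions altogether, which takes $B_{i-1}=B_i^2$.

Theorem 1 follows from Lemmas 4–8.

## 6 Conclusion

Against the weak adversary, all finite types have constant expected cost. Against the adaptive adversary they fall into three classes, and two or three states suffice for an example of each.

Our algorithms store entire histories in single words, and their constants grow quickly with $|Q|$. We do not know whether the same step bounds hold with words of $O(\log N)$ bits. The upper bounds extend at once to operations that return only a function of the previous state, but we have not classified such types. It also remains to be seen whether the factor $\log\log\log N$ in Corollary 2 can be removed.

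# Appendix

## A Analysis of the Building Blocks

**Proof of Lemma 3.** If both CAS steps of the process fail, then $X$ grows during each of its two calls. Values of $X$ never recur. So whoever extends $X$ during the second call read $X$ after it grew during the first.

In every case, therefore, some successful `Refresh` reads the sources and slots after the first call begins, and takes effect before the second ends. It sees the item, unless the item has been replaced in its slot. Only settled items are replaced. ∎

**Proof of Lemma 4.** First, $A_f$ never returns to an earlier value. Suppose the first repetition installs $z$ in place of $y$. Then $A_f$ has held $y$ ever since the installer read it. So $z$ had been replaced, and hence settled, before that read. The installer would then have returned.

Second, $A_f$ changes during any two consecutive iterations that do not return. Otherwise its content is $\bot$ or settled after the first, by Lemma 3, and the CAS of the second succeeds.

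Let $t$ be the start index of $x$, and let $y_1,y_2,\dots$ be the items installed after the call begins. For $i\ge2$, the installer of $y_i$ read $y_{i-1}$, and then found $y_i$ unsettled in a log of length at least $t$. After $2(|Q|+2)$ iterations, $y_2,\dots,y_{|Q|+1}$ have been replaced, so they are settled.

Suppose $x$ is still unsettled. Then no $q_j$ with $j\ge t$ is fixed by $f^w$, where $w$ is the common weight of these items and $x$. Hence all $|Q|$ items were appended, at positions greater than $t$.

In case (i), the state after $y_2$ is fixed by $f^K$, a contradiction. In case (ii), consider the states just before these items and the state just after the last of them. Two of these $|Q|+1$ states coincide. Between them lies a closed walk that begins with $f$ and avoids the fixed points of $f$, again a contradiction. ∎

## B Analysis of the Tree Based Implementation

**Claim B.1.** *Every seat is held by at most one call, and the implementation is linearizable.*

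*Proof.* A token enters a node at most once. It leaves by being output or by being merged, but not both. Take a finite execution, and complete its undecided lotteries arbitrarily. Each lottery is a bijection from old seats to new seats and group positions. By induction, each seat and group position belongs to exactly one call, and that call was invoked before the token or merge was created.

Each call thus belongs to at most one group or token output by the root. The start index of a group is read after its merge was created. No call returns before its item is appended or settled. So the conditions of Section 2 hold. Calls that have no appended or settled item are pending, and we omit them. ∎

Fix a call $a$. Its *trail* consists of its leaf token, the token that replaces it in a merge, the token that replaces that one, and so on.

Node values never recur, and rules 3–5 end with a CAS. Hence a call applies these rules at most once to each node value. We may therefore draw coins early, as follows. When a merge is created, draw a proposal $\alpha$ for each of its $W$ seats. When a node takes a value with room $\{z\}$, draw a random child for each seat of $z$.

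A merge that replaces a trail token $x$ is *final* if none of its $W$ proposals maps any seat of $x$ into the new token. Call $a$ cannot continue past a final merge, so we end the trail there. Let $\mu$ be the number of merges on the trail.

**Claim B.2.** $\mathbb E[\mu]=O(1)$.

*Proof.* A merge with $W\le K$ increases the weight of the trail token. So among any $K$ consecutive merges, one has $W>K$.

Consider such a merge, and let $w\le K$ be the weight of $x$. The seats of $x$ are consecutive, so at most $w+\rho-1$ values of $\alpha$ map one of them into the new token. This number is less than $2K$. It is also less than $W$, since $W\ge\rho+K$. Hence the merge is final with probability at least
$$\max\{1/W,\;1-2K/W\}^W\ \ge\ (4K)^{-4K}.$$
Here the first term is used for $W\le4K$, and for $W>4K$ the second gives at least $4^{-2K}$. The bound holds conditioned on the past, so $\mathbb E[\mu]\le K(4K)^{4K}$. ∎

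A *stay* is a maximal period in which one trail token $x$ is waiting at, or in the room of, one node $u$. A *trial* is a value of $u$ that is created during a stay and has room $\{z\}$ with $z\neq x$. At a trial, $x$ is waiting in some child $v$. The trial is *good* if all children drawn for it equal $v$. Let $\tau$ be the total number of trials.

**Claim B.3.** $\mathbb E[\tau]=O(\Delta^K)$.

*Proof.* A call that applies rule 5 to a good trial finds a waiting token. So the next value of $u$, if there is one, has two tokens in the room. The change after that is a merge. Its creator reads the children after $x$ began to wait, so the merge includes $x$.

Hence there are at most $\mu+1$ good trials. Conditioned on the past, each trial is good with probability at least $\Delta^{-K}$. So $\mathbb E[\tau]\le\Delta^K\,\mathbb E[\mu+1]$. ∎

**Proof of Lemma 5.** Consider a stay of $x$ with $\tau'$ trials. The room is $\{x\}$ for at most one value, because afterwards $x$ is output, or is joined by another token and merged. Counting the value present when the stay begins, at most $\tau'+2$ values have a room of size one. Each change alters the size of the room by one, so the stay spans $O(\tau'+1)$ values.

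A value with two tokens in the room is followed by a trial, unless it is the last value of a stay that does not end with an output. At most $h$ stays end with an output, and at most $\mu+1$ do not.

Rule 3 takes $O(\Delta)$ steps. All other rules take $O(1)$ steps, including `Submit`, by Lemma 4(i). Rules 1 and 2 are applied at most $h+\mu$ times. So $a$ takes $O(h+\Delta(\tau+\mu+1))$ steps. By Claims B.2 and B.3, the expectation is
$$O(h+\Delta^{K+1})=O(\log N/\log\log N).$$
Claim B.1 gives linearizability. ∎

## C Analysis of the Array Based Implementation

### C.1 Properties of All Executions

Values of $G$ never recur. So if the CAS in line 5 succeeds, $G$ has not changed since line 1. The following facts are immediate from the code.

- The room holds only open requests, and all of them are in the batch that ends the session.
- $G$ changes during every `Push` that passes line 2, and it takes at most $K$ values per session. So $K$ such calls end a session.
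- A batch that is not full is output by a `Push` that executed line 4 and found no free request.
- An open request is never removed from a bucket. While it is there, its owner's $\mathit{Path}$ lists that bucket, once line 6 is complete.

**Claim C.1.** *The implementation is linearizable.*

*Proof.* Batches consist of requests that were open until then, so they are disjoint. Calls in batches are linearized as in Section 2, using Lemma 3.

Any other call that returns was closed by the $(e+1)$-th full batch. That batch was output after the call first read $G$, and it is appended before the call returns. It has weight at least $K$, so the state after it is a fixed point of $f$. We linearize the call there. ∎

**Claim C.2.** *A request that enters a bucket of level $\ell$ is closed by the time $M_\ell+1$ further sessions have ended.*

*Proof.* In one of the next $M_\ell$ sessions to begin, line 4(c) reads that bucket. If the request is open then, the batch of that session is full or contains it. ∎

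**Claim C.3.** *If a process writes $\mathit{Alarm}[e]$ in line 19, its request is closed by the end of line 20.*

*Proof.* When the process read $G$ in line 13, the $K$ requests of $B'$ were free and in $b$. We show that they stay open until the next full batch.

Suppose the first batch to close one of them, say $y$, is not full. The `Push` that output it saw $y$ in the room, so it began after that read. In line 4(b) it read $b$ and found $K$ open requests. This is a contradiction.

So while there are exactly $e$ full batches, every value written to $\mathit{Alarm}[e]$ consists of $K$ open requests. Unless the writer's request is closed earlier, line 20 contains an entire session. By line 4(a), that session ends with a full batch. ∎

Fix a level $\ell<L$. A *choice in round $r$* is the coin flip of line 11 at this level, made by a process that last read $r$ in line 9 and whose request is open. A request makes at most one choice per row and round. It *fails* in that row if its owner passes lines 13 and 14 in the last of the $2K+5$ iterations.

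**Claim C.4.** *If $y$ fails in a row in round $r$, then another request $z$, its witness, chose the same bucket in round $r$. Both are open at the later of the two choices, and $z$ is closed before $y$ fails.*

*Proof.* Suppose the bucket $b$ is unchanged during two consecutive iterations among the first $2K+4$. Then both find $K$ open requests, since the CAS in line 17 would succeed. By Claim C.3, the first does not write the alarm, so one of these requests is in the room. Line 20 closes it, and the second iteration finds fewer than $K$ open requests. This is a contradiction.

Hence $b$ changes at least $K+2$ times between the choice of $y$ and its last iteration. Each change inserts a request that was never in $b$ before, so values of $b$ do not recur.

Each change but the first is thus made by a process that read $b$ after the choice of $y$. That process then found its request open and its round number current. The number is $r$, because $\mathit{Round}[\ell]=r$ until $y$ fails.

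These $K+1$ requests do not all fit into $b$. So one of them is removed, and hence closed, before the last iteration of $y$. Request $y$ is still open in that iteration. ∎

### C.2 The Probability That a Round Ends

**Claim C.5.** *Suppose $x$ is open and in a bucket of level $\ell$ when $\mathit{Round}[\ell]$ is increased to $r$. Conditioned on the past, the probability that $\mathit{Round}[\ell]$ changes again while $x$ is open is $o(1)$ as $M_\ell\to\infty$, uniformly over all adversaries.*

*Proof.* Write
$$M=M_\ell,\qquad m=\lceil M^{1-\eta}\rceil,\qquad w=M^{1-4\eta},\qquad R=\lceil\sqrt M\rceil,\qquad \Phi=M^{1-2\eta}.$$
The *window* lasts from the increase until just before $x$ is closed or $\mathit{Round}[\ell]$ changes. We count only choices and failures of round $r$ in the window. It suffices to show that, with probability $1-o(1)$, nobody fails in row $c$.

A *resident* is an open request in a bucket of level $\ell$. Only residents make choices. No batch in the window is full, and by Claim C.2 there are at most $M+1$ batches. At most $KM$ residents exist at any one time. So at most $P=3KM$ requests are ever residents in the window.

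Let $t^*$ be the first time in the window at which there are at least $2w$ residents. If there is no such time, let $t^*=\infty$.

*Step 1: with probability $1-o(1)$, at most $KR$ requests are closed in the window after $t^*$.*

Whenever $G$ takes a new value, draw the buckets of line 4(d) for each request in the room. Each draw is used at most once. Say that a bucket drawn on level $\ell$ *hits* if it contains a free request at that time.

Consider the first $R$ sessions that begin in the window after $t^*$. During them, at least $2w-K(R+1)\ge w$ residents are free, so each draw hits with probability at least $w/(KM)$. A session has at most $K^2$ draws on level $\ell$. Conditioned on the past, they all hit with probability at least
$$\pi=\bigl(w/(KM)\bigr)^{K^2}=\Omega(M^{-1/4}).$$
A free request stays free while $G$ is unchanged. So a session in which all draws hit can only end with a full batch. Hence more than $R$ sessions end in the window after $t^*$ with probability at most $(1-\pi)^R=o(1)$.

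*Step 2: failures in row 1 whose witness is closed before $t^*$.*

A choice in row 1 is a *clash* if it is made before $t^*$ and picks a bucket already chosen by a current resident. The expected number of clashes is at most $P\cdot2w/m=O(M^{1-3\eta})$.

For a failure of this kind, the later of the two choices in Claim C.4 is a clash. Now fix a clash, and consider the current residents that had already chosen its bucket. All of them except the earliest chooser made a clash themselves. So the number of these failures is at most twice the number of clashes. By Markov's inequality, it is at most $\Phi/2$ with probability $1-o(1)$.

*Step 3: failures in row 1 whose witness is closed after $t^*$.*

Let $n_b$ be the number of choices of bucket $b$ in row 1. Then
$$\mathbb E\Bigl[\sum_b n_b^2\Bigr]\le P+P^2/m=O(M^{1+\eta}).$$
So the sum is at most $M^{1+2\eta}$ with probability $1-o(1)$.

By Step 1, the witnesses chose at most $KR$ buckets. By the Cauchy–Schwarz inequality, these buckets receive at most
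$$\sqrt{KR\,M^{1+2\eta}}=O(M^{3/4+\eta})$$
choices. This is at most $\Phi/2$ for large $M$, because $\eta\le1/64$.

*Step 4: the other rows.*

Cut the window just before the number of failures in row 1 exceeds $\Phi$. By Steps 2 and 3, this shortens it with probability $o(1)$. Let $F_j$ be the number of failures in row $j$ in the cut window.

Row $j\ge2$ receives at most $F_{j-1}\le\Phi$ choices. Each repeats an earlier choice with probability at most $\Phi/m\le M^{-\eta}$. By Claim C.4, $F_j$ is at most twice the number of repetitions. Hence $\mathbb E[F_j]\le2M^{-\eta}\,\mathbb E[F_{j-1}]$, and
$$\mathbb E[F_c]\le(2M^{-\eta})^{1/\eta}\,\Phi=O(M^{-2\eta}).\qquad ∎$$

**Proof of Lemma 6.** Linearizability is Claim C.1. Choose $M^*$ so large that for $M_\ell>M^*$, the probability in Claim C.5 is at most $1/2$ and $M_{\ell+1}\le M_\ell^{1-\eta/2}$.

A call executes line 4 at most $K$ times, for a total of $O(L+1)$ steps. Apart from that, an iteration of the loop in line 8 takes $O(1)$ steps.

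$\mathit{Round}[\ell]$ increases during every iteration that is followed by another at the same level. So if $x$ is open when its $(k+2)$-th iteration at level $\ell$ begins, then the $k$ rounds following the one it first read have begun and ended while $x$ was a resident. This has probability at most $2^{-k}$. Line 22 makes $O(1)$ calls of `Push`, by Claim C.2. The expected total is $O(L+1)=O(\log\log N)$.

Finally, every iteration calls `Push`. By Claim C.2 for level 0, request $x$ is closed after $K(N+1)$ such calls. This gives the worst-case bound. ∎

## D Proofs of the Lower Bounds

### D.1 Properties of the Schedule

Throughout, $N$ is large, $D\le\log N$ and $J_i\le D(B_i-J_i)$. Let $\theta=\lceil4D\ln N\rceil$ and $b=\lceil\log^6N\rceil$.

**Claim D.1.** *At any time, erasing the steps of any set of hidden workers leaves an execution in which all remaining steps have the same results.*

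*Proof.* A worker that is still hidden has modified objects in only two ways. A covered write is overwritten before any read or CAS of that object. Any other modification claims the object, and by (R1) no other process has accessed it since. ∎

So between collisions, the processes running under (R2) or in phase 1 behave as if nobody else had a pending call. As the implementation is terminating, the schedule is finite with probability 1.

**Claim D.2.** *With probability at least $1-2D/N^3$, the following holds whenever phase 2 of some $\mathrm{Run}(i,S)$ ends. For every object $x$, fewer than $2\theta$ members of $S$ are waiting to access $x$.*

*Proof.* At the end of phase 1, let $P_x$ be the set of members waiting to access $x$. Let $W_x\subseteq P_x$ be the writers. Let $C_{x,v}\subseteq P_x$ be those waiting for a $\mathrm{CAS}(v,v')$ with $v'\ne v$.

The bits $\sigma_{p,i}$ for $p\in S$ have not yet been used. So any one of these sets that has size at least $\theta$ contains no $p$ with $\sigma_{p,i}=1$ with probability at most $(1-1/D)^\theta\le N^{-4}$. The entire schedule has at most $2nD$ such sets that are non-empty. We may therefore assume that each set of size at least $\theta$ contains such a $p$.

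That worker takes its step during phase 2, either covered or after being exposed. Either way, (R3) has the following consequences.

- If $|P_x|\ge\theta$, an exposed process accesses $x$. Afterwards only members of $W_x$ and of a single $C_{x,v}$ can still be waiting.
- If $|W_x|\ge\theta$, an exposed process writes $x$. Afterwards no member of $W_x$ is waiting.
- If $|C_{x,v}|\ge\theta$, an exposed access leaves $x$ with a value other than $v$. Afterwards no member of $C_{x,v}$ is waiting.

The claim follows. ∎

Let $C$ be the number of collisions. Let $Z_i$ be the number of pairs consisting of an interval of level $i$ and an object accessed during that interval.

**Claim D.3.**
$$\mathbb E[C]\le\sum_{i=1}^D\frac{2\theta}{B_i-J_i}\,\mathbb E[Z_i]+o(1).$$
*This also holds if the schedule is halted at the first collision or when the first tester finishes, whichever comes first.*

*Proof.* Charge a collision to $(p,i)$ if $p$ holds the claim and first claimed that object at level $i$.

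Fix $p$ and $i$. Fix also the coin sequence of every process, and all choices of the adversary except $\lambda_{p,i}$. For $j\le J_i$, let $E_j$ be the execution with $\lambda_{p,i}=j$. All labels greater than $J_i$ give one and the same execution $E_*$.

Suppose a collision is charged to $(p,i)$ in $E_j$, at object $x$. Then $p$ is waiting to access $x$ when phase 2 of its $\mathrm{Run}(i,S)$ ends. The collision occurs in the $j$-th interval of that run, because all of $S_j$ is exposed by the end of it. Executions $E_j$ and $E_*$ agree up to the start of this interval.

From there up to the collision, the other processes take the same steps in both executions. This follows by induction on their steps, from three observations.

- In $E_j$, worker $p$ stays hidden, so it takes part in no earlier collision.
- In $E_*$, it takes at most a covered step, and holds only claims that it also holds in $E_j$. So it stays hidden there too.
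- By Claim D.1, a hidden worker does not affect the results of other steps. It also has no effect on which of them are local, covered, or scheduled next.

Hence $x$ is accessed in the $j$-th interval of $E_*$. That access is not a collision in $E_*$, so the conclusion also holds for the halted schedule.

Let $A_{p,j}$ be the event that $p$ is waiting at the end of that phase 2, and that its object is accessed in the $j$-th interval of the same run. We have shown
$$\Pr[\lambda_{p,i}=j\text{ and }(p,i)\text{ is charged}]\ \le\ \frac{\Pr[\lambda_{p,i}>J_i\text{ and }A_{p,j}]}{B_i-J_i}.$$
Sum over $p$ and $j$. If the conclusion of Claim D.2 holds, at most $2\theta Z_i$ of the events $A_{p,j}$ occur. In any case at most $nJ_i$ occur. So the exceptional case contributes at most $D\cdot nD\cdot2D/N^3=o(1)$ over all levels. ∎

Call a worker *pure* if all its bits $\sigma_{p,i}$ are $0$. A given worker is pure and belongs to a given leaf with probability $(1-1/D)^D/n$, which lies between $1/(4n)$ and $1/n$. So each leaf contains a pure worker with probability at least $1-e^{-1/4}>1/5$.

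A pure worker that has taken part in no collision is hidden when its leaf begins. By then, either its first call has returned, or that call has incurred an RMR on each of the $D$ levels.

### D.2 Periodic Operations

**Proof of Lemma 7.** Let $s_0$ lie on a cycle of $f$ of length at least 2. The task of every worker is one call of $f$. Let $D$ be maximal with $(Db)^D\le N/3$, so $D=\Theta(\log N/\log\log N)$. Set $B_i=Db$ and $J_i=(D-1)b$. Let $Y$ be the total number of RMRs of workers and testers.

We first bound the collisions. Every object accessed in an interval receives an uncovered access there. The uncovered steps of one process meet at most two intervals of level $i$: its own, and the one in which it is exposed. Its first access to each object is an RMR. Hence $Z_i\le2Y$, and Claim D.3 gives
$$\mathbb E[C]\le\frac{4D\theta}{b}\,\mathbb E[Y]+o(1)=o(1/D)\,\mathbb E[Y]+o(1).$$

Next, suppose the call of a hidden worker $p$ has returned when a tester starts. We show that the tester runs into a collision. Otherwise it runs to completion while $p$ stays hidden. Let $k$ be the number of workers and testers exposed earlier, all of which have finished.

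Erasing all hidden workers shows that the tester returns $f^k(s_0)$. Erasing all of them except $p$ shows that it returns $f^{k+1}(s_0)$. These states differ, a contradiction.

There are $n(1-1/D)^D\ge n/4$ leaves, so in expectation at least $n/20$ of them contain a pure worker. For each such leaf, one of three things happens: the worker takes part in a collision, the tester does, or the worker incurs $D$ RMRs. A collision involves two processes, so
$$n/20\ \le\ 2\,\mathbb E[C]+\mathbb E[Y]/D.$$
Hence $\mathbb E[Y]=\Omega(nD)$. There are at most $2n$ calls, so one of them incurs $\Omega(D)$ RMRs in expectation. ∎

### D.3 Starvable Operations

Let $s_0,\dots,s_r$ and $g_0=f,\dots,g_{r-1}$ show that $f$ is starvable. The task of every worker is $g_0,\dots,g_{r-1}$. Let $D$ be maximal with $b^{2^D-1}\le N/3$, so $D=\Theta(\log\log N)$. Set $B_i=b^{2^{D-i}}$ and $J_i=1$.

There is a single leaf. We halt at the first collision or when its tester finishes. Until then, exposed processes run one at a time.

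**Claim D.4.** *If the tester finishes without a collision, then no worker that was hidden when the tester started had finished its first call by that time.*

*Proof.* Consider an execution without pending calls of the following form. Some workers have completed their tasks, each with responses $s_0,\dots,s_{r-1}$, and one further call of $f$ has returned $v$. Any linearization is a walk from $s_0$. Its edges are some copies of the closed walk, together with the edge $(v,f(v))$.

Since the walk reaches $v$, this state is one of the $s_i$. So $f(v)\ne v$. Then $v$ has one more outgoing than incoming edge, and $f(v)$ has one more incoming than outgoing edge. Hence the walk starts at $v$ and ends at $f(v)$. That is, $v=s_0$ and the final state is $s_1$.

Apply this to the exposed workers in turn, erasing the hidden ones by Claim D.1. The first call of each returns $s_0$ and leaves the state $s_1$. Its other calls follow all earlier calls in real time, so they return $s_1,\dots,s_{r-1}$.

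With all hidden workers erased, the calls before the tester form a closed walk. So the tester returns $s_0$. If some hidden worker had finished its first call, keeping that worker would show that the tester returns $s_1\ne s_0$. ∎

The proof uses only that each response that occurs determines its edge. This is true for an increment and for a successful $\mathrm{CAS}(1,0)$. So the claim also covers the CAS counter with Boolean responses.

**Proof of Lemma 8.** Let $T$ be the expected RMR complexity. We may assume $T\le\log N$. The bound $T$ also holds conditioned on the labels and bits, since fixing them gives an adversary.

Consider the interval of level $i$. Its uncovered steps are taken by the tester and by workers whose first $i$ labels are $1$. The expected number of these workers is $B_{i+1}\cdots B_D=B_i/b\ge1$. So $\mathbb E[Z_i]\le(r+1)TB_i/b$, and Claim D.3 gives
$$\mathbb E[C]=O(D\theta T/b)+o(1)=o(1).$$
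With probability at least $1/5-o(1)$, therefore, there is no collision and the leaf contains a pure worker. By Claim D.4, the first call of that worker incurs at least $D$ RMRs.

On the other hand, the expected number of pure workers in the leaf is at most $1$. So their first calls incur at most $T$ RMRs in total, in expectation. Hence $T\ge(1/5-o(1))D$. ∎

## E The Abortable Lock

We use the following facts from the full version of [13] (Section 2, and Appendices D and E). The lock has a parameter $\delta=\Theta(\log N/\log\log N)$. If its CAS counters are atomic, then:

- It is deterministic, and satisfies mutual exclusion, starvation freedom and bounded abort.
- In every execution, a passage makes $O(\delta)$ increment and CAS calls on counters, and incurs $O(\delta)$ RMRs.
- On each counter, these calls are made under $\delta$ pseudo-IDs, and calls under the same pseudo-ID do not overlap.

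RMRs outside the counters are counted as in [13].

**Proof of Corollary 2.** Implement the increment and CAS calls of each counter by Lemma 6, with the $\delta$ pseudo-IDs as processes. Sequence numbers are kept in shared registers. The lock also busy-waits by reading a counter, so reads must not be charged for calls that leave the state unchanged.

To this end, add a CAS object $V$ that holds a number $k$ and the state after the first $k$ state changes. Before returning, every increment or CAS call does the following twice. It reads $V$ and then $X$, and if the log contains more state changes than $V$ records, it tries to update $V$ with a CAS. As in Lemma 3, $V$ then reflects all changes up to that call. A read of the counter is a single read of $V$.

Keep the order of the increment and CAS calls. Delay the linearization point of each, if necessary, until $V$ reflects all state changes up to and including it. The new point still lies within the call, and $V$ now always holds the current state. So the counter is linearizable.

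Moreover, $V$ is modified only when state changes take effect. Hence reads of $V$ incur no more RMRs than reads of an atomic counter would, up to one for each other call.

The facts above hold in every execution, so they carry over by linearizability. Each increment or CAS call takes $O(\delta)$ steps in the worst case, which preserves starvation freedom and bounded abort. It takes $O(\log\log\delta)$ expected steps conditioned on the past, and a passage makes $O(\delta)$ such calls. A passage therefore incurs
$$O(\delta\log\log\delta)=O\!\left(\frac{\log N\cdot\log\log\log N}{\log\log N}\right)$$
RMRs in expectation. ∎
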